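# TWO THEOREMS ON THE LIMITS OF SPONTANEOUS CLASSIFICATION IN THE PERCEPTRON

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rosenblatt argued that a perceptron which reinforces its own responses, and whose values decay, ends by dividing its environment according to similarity. This paper examines that claim for his infinite perceptron, with a small constant decay of all values, in environments of equally frequent, half-illuminated pictures.

The first theorem concerns two classes whose correlations are positive within a class, negative between classes, and all within a fixed factor of r in size. As r → 0, the largest fraction of arbitrary stray pictures under which such classes are always found is exp(−Θ(1/√r)). Beyond this point a single picture can make the terminal response independent of the classes. The dichotomy of greatest similarity remains correct for any fraction below r/3.

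The second theorem shows that a suitable fixed environment, shown in random order, makes the perceptron run a prescribed automaton from any initial values. It follows that deciding whether the response ends up nearly constant or nearly evenly divided is PSPACE-hard.

## 1. AVERAGE BEHAVIOR VS. RARE EVENTS

Rosenblatt's Class C′ theorem *(ref. 7)* rests on an appealing argument. A perceptron with decaying memory is occasionally shaken out of the dichotomy it has formed. It should therefore spend most of its time in the dichotomy which holds it most firmly, and this should be the one with the most coherent classes. In the discussion of his paper, Rosenblatt acknowledged that the argument was not rigorous and that simulations showed exceptions. The question is how much of the conclusion can be saved.

Coherence is an average over many stimuli, whereas escape from a dichotomy is a rare event, which may be caused by a run of one stimulus. We shall see that such a run can be far more probable than a small fluctuation in the frequency of a large class, even when the stimulus is exceedingly rare. This comparison sets the threshold in the first theorem and drives the automaton in the second.

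## 2. RELATION TO EARLIER WORK

The learning rule below is an instance of stochastic gradient descent with constant step. For smooth objectives and nondegenerate noise, Azizian, Iutzeler, Malick and Mertikopoulos *(ref. 1)* show that such a process concentrates on the minimizers of a large-deviation energy, which need not minimize the objective. Ziyin, Li, Simon and Ueda *(ref. 9)* give examples of undesirable limits, and Chaudhari and Soatto *(ref. 4)* discuss persistent circulation. Thus it is known that noise can select the wrong minimum. Theorem 1 determines, with matching bounds, how much contamination this takes in the perceptron. I know of no earlier bound in either direction.

Computation has been embedded in related systems in three ways:

- Chatziafratis, Roughgarden and Wang *(ref. 3)* simulate space-bounded computation by online gradient descent, prescribing the initial state and the order of examples.
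- Šíma and Orponen *(ref. 8)* simulate computation in symmetric networks, from a prescribed state.
- Braverman, Rojas and Schneider *(ref. 2)* prove space lower bounds for invariant measures, by building a machine into a map which is then perturbed by noise.

In Theorem 2 we control neither the initial state, the order, nor the form of the learning rule. We supply only a list of pictures, and the sampling fluctuations themselves advance the computation.

Several devices are borrowed. Lemma 2 is a form of Ellison's comparison of entry and exit times *(ref. 5)*. Separated scales of symmetric weights appear in *ref. 8*, and a perpetually restarted machine in *ref. 2*. The treatment of arbitrary delays follows the idea of speed-independent circuits *(ref. 6)*.

## 3. ORGANIZATION OF THE PERCEPTRON

A *picture* assigns +1 to half the points of a finite retina and −1 to the rest. An *environment* consists of n distinct pictures S₁, …, Sₙ. At step t an index I_t is drawn uniformly and independently. That picture is shown, and it evokes a response ρ_t = ±1.

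Each A-unit has a fixed number of origin points. Every ordered choice of these points, with repetition, is represented equally often, which gives the statistics of Rosenblatt's infinite perceptron. Let δ be the decay rate, and put θ = 1 − δ. Two of his systems can be treated together.

1. *Continuous transducers with his second growth function.* The input α to a unit is its excitatory sum minus its inhibitory sum, with equally many connections of each kind. At each step all values are multiplied by θ, and each unit of the responding source-set gains δα.
2. *The gamma system with decay and reinforcement ±1.* The activity α is a fixed nonconstant threshold function. Each value is multiplied by θ and gains δρ_t(α − ᾱ), where ᾱ is the mean activity.

Let g_ij be the correlation, over A-units, between the activities produced by S_i and S_j. Thus g is the Gram matrix of unit vectors ξ_i. In both systems the normalized signal h_i which S_i would send to the response unit obeys

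$$h_i(t+1)=\theta h_i(t)+\delta\rho_t\,g_{iI_t},\qquad \rho_t=\operatorname{sign}h_{I_t}(t),\tag{1}$$

with sign 0 = +1. The signs of the h_i form the current *dichotomy*. The *contrast* of a dichotomy s is

$$\kappa(s)=n^{-2}\sum_{i,j}g_{ij}s_is_j .$$

It rewards similarity within classes and dissimilarity between them. Equation (1) is stochastic gradient descent on |w|²/2 − E|w·ξ_I|, whose minimum is −max κ/2.

We need one fact about the A-units. Expand the activity as a multilinear polynomial in its inputs, with coefficients f_B. If two pictures have retinal correlation x, their activities have covariance Σ_{B≠∅} f_B² x^{|B|}. Hence g_ij = φ(x) for a fixed polynomial φ with φ(0) = 0. Moreover γ = φ′(0) lies in (0, 1], because the activity is nonconstant and is increasing or decreasing in each input. Constants below may depend on the kind of A-unit.

A statement about time t holds **terminally** if, for every 0 < δ ≤ n⁻² and all initial values, it has probability at least 1 − exp(−1/(nδ)) at every sufficiently large t.

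## 4. TWO ESTIMATES

The *trace* at time t of a set of steps is the sum of δθ^{t−1−s} over its members s < t. Define also the signed traces

$$z_i(t)=\delta\sum_{s<t}\theta^{t-1-s}\rho_s\,1[I_s=i].$$

Then

$$h_i(t)=\sum_jg_{ij}z_j(t)+\theta^th_i(0),\qquad \sum_j|z_j(t)|\le1.\tag{2}$$

**LEMMA 1.** *If each step belongs to a set with conditional probability at most q, given the past, then the trace U of the set satisfies P(U ≥ x) ≤ (eq/x)^{x/δ} for x > q.*

*Proof.* For β > 0, convexity gives exp(βθ^k) − 1 ≤ θ^k(e^β − 1). Successive conditioning yields E exp(βU/δ) ≤ exp(q(e^β − 1)/δ). Apply Markov's inequality with β = ln(x/q). ∎

In each application we shall call certain times *regular*, and certain blocks of consecutive steps *scripts*.

**LEMMA 2.** *Let λ/δ ≥ 3. Suppose a script has length at most e^{λ/δ}, and occurs starting at any given time with conditional probability at least e^{−λ/δ}. Suppose each sufficiently late time is irregular with probability at most e^{−6λ/δ}. Then for large t, with probability at least 1 − e^{−λ/δ}, time t ends an interval of regular times containing at least e^{λ/δ} disjoint scripts.*

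*Proof.* Put W = ⌈e^{λ/δ}⌉. Divide the last W⁴ steps into W segments, each made of W² slots of length W. A segment contains no script with probability at most (1 − 1/W)^{W²} ≤ e^{−W}. The total probability of failure is at most We^{−W} + (W⁴ + 1)e^{−6λ/δ} ≤ e^{−λ/δ}. ∎

## 5. ENVIRONMENTS OF CROWDS AND COURIERS

Both constructions use pictures of Q types. A type is either a *crowd* of M pictures or a *courier*, which is a single picture. Both kinds occur, so M < n ≤ QM.

Let J be a symmetric integer matrix indexed by types, equal to the identity on the couriers. Write ‖J‖ for its largest absolute entry. Call J *admissible* if it remains positive semidefinite when every diagonal entry is lowered by 1 − γ/(2Q).

For a small σ > 0, put s_a = σ for crowds and s_a = 1 for couriers. We shall arrange that distinct pictures i, j, of types a, a′, satisfy

$$|g_{ij}-s_as_{a'}J_{aa'}|\le\sigma^2/(4Q).\tag{3}$$

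Define the *level* and *field* of a type by

$$y_a=\frac{n\,s_a}{M\sigma}\sum_{i\in a}z_i,\qquad F_a=\sum_{a'}J_{aa'}y_{a'} .$$

Fix 0 < ε ≤ 1/100 and Y ≥ 1. For b = ±1, a type is *driven to b* if bF_a ≥ 1. A crowd is *settled at b* if by_a ≥ 1 − 5ε. Let τ be the least integer with θ^τ ≤ ε/3, so that θ^τ ≥ ε/6. Let T = ⌈δ⁻¹ ln(Q/σ)⌉, which is at least τ for small σ.

A *pause* is 3T steps in which no courier is shown. A *volley* shows each courier in turn, L = ⌈3Yσ/δ⌉ times in succession. A script is the sequence

pause, volley, pause, volley, pause.

**LEMMA 3.** *Let J be admissible. There is σ₀ > 0, with 1/σ₀ bounded by a polynomial in Q, ‖J‖, Y and 1/ε, such that the following holds whenever M ≥ σ⁻³ and σ ln n ≤ σ₀.*

*An environment satisfying (3) exists, and for rational σ it can be constructed in time polynomial in n and the length of σ. Terminally, time t ends an interval which contains at least eⁿ disjoint scripts and has these properties.*

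*(i) Every crowd has |y_a| ≤ 1 + ε. If it is driven to b throughout [s, s′), then*

$$1-by_a(s')\le\theta^{s'-s}(1-by_a(s))+4\varepsilon.\tag{4}$$

*In particular, it is settled at b at time s′ if s′ − s ≥ τ.*

*(ii) If a courier is driven to b throughout [s, s′), then by_a(s′) ≥ θ^{s′−s} by_a(s).*

*(iii) After T steps of a pause, a courier has |y_a| ≤ 1 until it is next shown. At the end of either volley of a script it has |y_a| ≥ Y. The sign is b if it was driven to b at its first showing in that volley.*

*(iv) At time t itself, every picture of a type driven to b has response b.*

*Proof.* Each smallness requirement on σ₀ below is inverse polynomial in the stated parameters.

*The pictures.* Define a matrix R by R_aa = 1/Q for couriers, and otherwise by R_aa′ = φ⁻¹(s_a s_a′ J_aa′), using the inverse of φ near zero. The matrix γR_aa′/(s_a s_a′) has courier diagonal γ/Q. Its other entries are J_aa′ + O(σ‖J‖²). By admissibility its least eigenvalue is at least γ/(4Q) when σ₀ is small.

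Thus R is positive definite, with diagonal at most 1/Q. Cholesky factorization gives

$$R_{aa'}=Q^{-1}\sum_{k=1}^Q\mu_{ak}\mu_{a'k},\qquad|\mu_{ak}|\le1 .$$

Take a prime P between n² and 2n². The retinal points are (k, x, x′, ω), with k ≤ Q, residues x and x′ modulo P, and ω = ±1. Picture i, of type a, takes the value ω if

$$(x+ix')\bmod P<P(1+\mu_{ak})/2,$$

and −ω otherwise. Each picture is half illuminated. For i ≠ j the residues x + ix′ and x + jx′ are independent and uniform, so the retinal correlation is R_aa′ + O(1/P). This gives (3). It suffices to compute the μ's to O(log n) digits.

*The responses.* Call picture i *hot* if |z_i| > σ²/(4Q). By (2), at most 4Q/σ² pictures are hot at once. Let E_a be n/M times the trace of the steps showing crowd a. Let d be n/M times the trace of the steps showing a picture which was hot when shown.

Call a time regular if |E_a − 1| ≤ ε for all crowds, d ≤ ε, and the initial values contribute less than σ²/(4Q) to every signal. At such a time, (2) and (3) give, with errors less than σ²/(2Q),

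$$h_i\approx\frac{M\sigma^2}{n}F_a+(1-\sigma^2J_{aa})z_i\quad\text{(crowds)},\qquad h_i\approx\frac{M\sigma}{n}F_a\quad\text{(couriers)}.\tag{5}$$

Since M/n ≥ 1/Q, a courier driven to b has response b. So does every picture of a crowd driven to b, unless it is hot.

On an interval of regular times, (ii) follows at once. For (i), we have |y_a| ≤ E_a, and a crowd driven to b satisfies

$$(E_a-by_a)(s')\le\theta^{s'-s}(E_a-by_a)(s)+2d(s').$$

This implies (4).

For (iii), a courier always has |y_a| ≤ Q/σ, which T steps of decay reduce to 1. By (1), consecutive showings of one picture receive the same response. Each contributes at least δ/σ to the level. The decay factor over a whole volley is at least θ^{QL} ≥ 2/3. The final level therefore has the sign of that response and size at least 2Y − 1 ≥ Y.

*The probabilities.* Put λ = 10QYσ ln n. Since σ ≥ n^{−1/3} and δ ≤ n⁻², we have λ/δ ≥ δ^{−5/6} ≥ n. A script has length at most 20δ⁻¹ ln n ≤ e^{λ/δ}. Using L ≤ 4Yσ/δ and T ≤ 2δ⁻¹ ln n, its probability is at least

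$$n^{-2QL}(1-Q/n)^{9T}\ge e^{-\lambda/\delta}.$$

Replacing each indicator by its conditional mean turns E_a into 1 − θ^t, and d into a quantity at most 4Q/(Mσ²) ≤ ε/2. The remainders are sums of martingale differences bounded by Qδθ^k, and the squares of these bounds sum to at most Q²δ. By the Azuma–Hoeffding inequality, a late time is irregular with probability at most

$$2(Q+1)\exp\!\big(-\varepsilon^2/(8Q^2\delta)\big)\le e^{-7\lambda/\delta}$$

when σ₀ is small. Lemma 2 now supplies the interval.

Finally, σ²/(4Q) ≥ e²/n. By Lemma 1, the probability that any picture is hot at time t is at most n·exp(−7/(nδ)). This gives (iv). The two probabilities of failure sum to less than exp(−1/(nδ)). ∎

## 6. THE THEORY OF STRAY STIMULI

Fix K > 1. An environment *has two classes of strength r* if some of its pictures, the *class pictures*, carry labels u_i = ±1 such that

$$r\le u_iu_jg_{ij}\le Kr\qquad(i\ne j).$$

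The remaining pictures are *strays*, and nothing is assumed about them. The perceptron *finds the classes* if its responses to the class pictures are all u_i or all −u_i.

If the fraction p of strays is below r/3, every dichotomy of greatest contrast finds the classes. Otherwise, split the class pictures by the sign of s_i u_i, and reverse s on the smaller part B. This raises n²κ by at least 4|B|n(r(1 − p)/2 − p) > 0. The perceptron's tolerance is exponentially smaller.

**THEOREM 1:**

*(a) There is C, depending only on K, with the following property. If an environment has two classes of strength r, n ≥ C/r, and the fraction of strays is at most exp(−C/√r), then terminally the perceptron finds the classes.*

*(b) For every D > 2 there is c > 0 such that, for all sufficiently small r, some environment has two equal classes of strength r, exactly one stray, and n ≥ exp(c/√r), and terminally each response is given to exactly half of each class. The contrast of this dichotomy is at most 2/D times the greatest contrast.*

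**COROLLARY:**

*One stray among n pictures cannot prevent the classes from being found if r ≥ C²/(ln n)². It can make the response independent of the classes for arbitrarily large n with r ≥ c²/(ln n)².*

The corollary is the case of a single stray. Note also that if the stray is removed from the example in (b), part (a) applies and the classes are found.

**Proof of (a).** Put η = 1/(4(K + 1)) and λ = 2 ln(1/η). Define q by η ln(η/(eq)) = 7λ. These numbers depend only on K. We take C large in terms of them.

*Entry.* At any time there is a sign b such that at least half the class pictures have response bu_i. Call a step *good* (for b) if it shows a class picture j and the response is bu_j. A good step multiplies bu_i h_i by θ and adds δu_i u_j g_ij > 0, for every class picture i. It therefore cannot shrink the set of class pictures with response bu_i.

In this proof a script is a run of ℓ = ⌈δ⁻¹ ln(1/η)⌉ steps, all good for the same b. Its conditional probability is at least 3^{−ℓ} ≥ e^{−λ/δ}.

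*The reach of the strays.* Let U be the trace of the steps showing strays. Their contribution to h_i is f_i = ξ_i·w, where w is the sum of z_jξ_j over strays. Thus |w| ≤ U. The Gram matrix of the class pictures has largest eigenvalue at most 1 + Krn ≤ 2Krn. Consequently

$$\sum_{i\text{ in a class}}f_i^2\le2Krn\,U^2.\tag{6}$$

Call a picture *disturbed* if it is a stray, or |f_i| > r/4, or |z_i| > r/8. Put U₀ = √(qr/(100K)). When U ≤ U₀, each of these three sets has at most qn/3 members. This follows from the hypothesis, from (6), and from (2) with n ≥ C/r, respectively.

Call a step *exceptional* if U ≤ U₀ and a disturbed picture is shown. Its conditional probability is at most q. Call a time regular if U ≤ U₀, the exceptional steps have trace at most η, and the initial values contribute less than r/8 to every signal.

With p = exp(−C/√r), Lemma 1 bounds the probability that a late time is irregular by

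$$(ep/U_0)^{U_0/\delta}+e^{-7\lambda/\delta}.$$

Here U₀ ln(U₀/(ep)) ≥ C√(q/(100K)) − 1 ≥ 7λ. Lemma 2 therefore gives a regular interval which ends at t and contains a script.

*Persistence.* We show by induction that every step from the start of that script onward is good or exceptional. If this holds up to some time at or after the end of the script, the good steps have trace at least 1 − θ^ℓ − η ≥ 1 − 2η. All other steps together have trace at most 2η.

Split the diagonal coefficient g_ii as r + (1 − r). For an undisturbed class picture, (2) gives

$$bu_ih_i>r(1-2\eta)-2\eta Kr-\frac r8-\frac r4-\frac r8=0 .$$

The next step is therefore good or exceptional, which completes the induction.

At time t, Lemma 1 gives U ≤ r/4 and all |z_i| ≤ r/8, except with probability at most (n + 1)exp(−7/(nδ)). In that case no class picture is disturbed, so the classes are found. Adding the probability of failure in Lemma 2 leaves a total below exp(−1/(nδ)). ∎

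**Proof of (b).** We may increase D, so let it be an integer with (D + 2)/(D − 2) ≤ K. Use four crowds and one courier, denoted by ∗. Put

$$u=(1,1,-1,-1),\qquad v=(1,-1,1,-1),\qquad\Lambda=\lceil10/\gamma\rceil,$$

$$J_{aa'}=\Lambda(Du_au_{a'}+v_av_{a'})+1[a=a'],\qquad J_{a*}=v_a,\qquad J_{**}=1 .$$

After the diagonal is lowered, the quadratic form is at least Λ(v·y)² + 2(v·y)y_∗ + (γ/10)y_∗², which is nonnegative. Thus J is admissible.

Take ε = 1/(100D) and Y = 100ΛD/ε. Define σ by r = σ²Λ(D − 2), and let M = ⌈exp(c/√r)⌉. If c is small enough, Lemma 3 applies for all small r. By (3), distinct crowd pictures satisfy

$$\sigma^2\Lambda(D-2)\le u_iu_jg_{ij}\le\sigma^2\Lambda(D+2).$$

Hence u defines two classes of strength r, and the courier is the only stray.

At the end of a volley in the interval of Lemma 3, by_∗ ≥ Y for some b. During the next τ steps, by_∗ ≥ εY/6 ≥ 16ΛD. The crowds contribute at most 15ΛD to any field. Each crowd a is therefore driven to bv_a, and becomes settled there.

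While the crowds are so settled and by_∗ ≥ 0, we have |u·y| ≤ 20ε and b(v·y) ≥ 4 − 20ε. Therefore

$$bv_aF_a\ge\Lambda(4-20\varepsilon-20\varepsilon D)\ge1,\qquad bF_*\ge4-20\varepsilon\ge1 .$$

By (i), (ii) and induction, this condition persists to time t. By (iv), crowd a then has response bv_a, which divides each class in half.

Averaging (3), and noting that the diagonal and the stray contribute at most 3/n, shows that this dichotomy has contrast at most σ²(Λ + 1). The dichotomy u has contrast at least σ²(ΛD − 1). The ratio is at most 2/D. ∎

## 7. THE PROGRAMMING THEOREM

One courier can impose a dichotomy. Several couriers, whose signs depend on the present dichotomy, can impose a succession of them.

An *automaton* on bits x₁, …, x_N = ±1 is a list of rules. Rule e has a condition C_e, which is a conjunction of literals x_k = s, and sets one bit x_{j(e)} to b_e. Its condition includes x_{j(e)} = −b_e. In each state at most one rule applies, and the bit which that rule changes is *due*. If no rule applies, the automaton has halted.

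For a set X of pictures, consider (n/|X|)Σ_{i∈X} z_i. The *reading* of X is the sign which this quantity had when its size was last at least 1/2.

**THEOREM 2:**

*From any automaton one can construct, in polynomial time, an environment containing disjoint sets X₀, …, X_N with the following property. Let x_j be the product of the readings of X_j and X₀. Terminally, time t ends an interval during which x changes only by moves of the automaton, and either halts or makes at least 2^N moves. At time t all pictures in X₀ have one response b₀, and all pictures in X_j have response b₀x_j, unless bit j is due.*

**COROLLARY:**

*It is PSPACE-hard to distinguish environments in which, terminally, at least 99 per cent of the pictures have the same response from those in which, terminally, each response is given to at least 49 per cent.*

The proof of the theorem must establish two things: that fluctuations of the couriers never cause an illegal move, and that each script causes a legal one when one is available.

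**The construction.** For each j = 0, …, N take two crowds, a *store* and a *latch*, and one courier. Write m_j, l_j and c_j for their levels. Store j is the set X_j. For each rule take one more crowd, a *gate*, with level w_e.

We also allow *idle* gates, which have a condition but b_e = 0, and are not rules. By adding these we may suppose Q larger than any required constant. Put

$$\varepsilon=1/(1000Q),\qquad\Gamma=Q^6,\qquad Y=\Gamma^4,$$

$$B_e=4m_0+16\sum_{(x_k=s)\in C_e}(sm_k-m_0).$$

Define J by

$$\tfrac12y^{\mathsf T}Jy=\sum_j\Big[\tfrac12\big(\Gamma^3m_j^2+\Gamma l_j^2+c_j^2\big)+c_j(m_j+10l_j)\Big]+\sum_e\Big[\Gamma^2\big(\tfrac12w_e^2+w_eB_e\big)+\Gamma b_el_{j(e)}(w_e+m_0)\Big].$$

After the diagonal is lowered, every off-diagonal entry is O(Q⁻²) times the geometric mean of its two diagonal entries. The matrix rescaled to unit diagonal is thus diagonally dominant, and J is admissible.

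Apply Lemma 3 with an inverse-polynomial σ and M = ⌈σ⁻³⌉. The environment has polynomial size. The rest of the argument is deterministic, and takes place within the interval which that lemma supplies.

The fields are

$$\begin{aligned}
\text{courier } j:&\quad c_j+m_j+10l_j,\\
\text{latch } j:&\quad\Gamma\Big(l_j+\sum_{j(e)=j}b_e(w_e+m_0)\Big)+10c_j,\\
\text{gate } e:&\quad\Gamma^2(w_e+B_e)+\Gamma b_el_{j(e)},\\
\text{store } j:&\quad\Gamma^3m_j+c_j+\text{a term of size at most }20Q^2\Gamma^2 .
\end{aligned}$$

Since 20Q²Γ² ≤ εΓ³, we obtain:

**(S)** Store j is driven to b if b(m_j + c_j/Γ³) ≥ 1/8.

Call a gate *blocked* if sm_k < 1/2 for some literal in its condition. Say that it *opposes* (j, b) if its rule sets x_j to −b. While store 0 is settled at +1, two further facts hold.

**(G)** A blocked gate is driven to −1. A gate whose literals all have their stores settled at the required signs is driven to +1.

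Indeed, w_e + B_e is at most −3 + 85ε + 96Nε ≤ −2 in the first case. It is at least 3 − 21ε − 96Nε ≥ 2 in the second.

**(L)** Suppose bc_j ≥ −1 and all gates opposing (j, b) are settled at −1. Then latch j is driven to b if it is settled at b, or if a gate setting x_j to b is settled at +1.

Indeed, w_e + m₀ is always at least −6ε. It is at most 6ε for a gate settled at −1, and at least 2 − 10ε for one settled at +1. In either case b times the latch's field is at least Γ/2 − 10.

No rule changes bit 0, so for j = 0 statement (L) needs no assumption about store 0.

**Pulses.** A *pulse of sign b at j* is a time when bc_j ≥ Γ³/8. We need two facts about pulses.

**(P1)** If bm_j(s) ≥ 1/2 and there is no pulse of sign −b at j in [s, s′), then store j is driven to b throughout [s, s′), and bm_j(s′) ≥ 1/4.

This follows by induction from (S) and (4), which keep bm_j ≥ 1/2 − 4ε.

**(P2)** Suppose there is a pulse of sign b at j at time s. If j ≠ 0, suppose also that throughout [s, s′) store 0 is settled at +1 and all gates opposing (j, b) are blocked. Then bc_j ≥ 0 throughout [s, s′].

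For the first τ steps, induction using (ii) gives bc_j ≥ εΓ³/48 ≥ Γ². This drives both the courier and the latch to b, whatever the other levels may be. At time s + τ the latch is therefore settled at b, and by (G) the opposing gates are settled at −1. From then on (L) keeps the latch driven to b. The latch in turn keeps the courier driven to b, since 10(1 − 5ε) − (1 + ε) ≥ 1. This proves (P2).

**Starting the automaton.** At the end of a volley of a script, b_jc_j ≥ Γ⁴ for some signs b_j. For the next τ steps, b_jc_j ≥ 2Γ³. By (S) we conclude:

**(V)** For τ steps after such a volley each store j is driven to b_j. It is then settled at b_j, and there is a pulse of sign b_j at j.

Let t₁ be this moment for the first volley of the first script. Statements (i)–(iv) are symmetric under reversal of all signs, so assume b₀ = +1. By (P2), c₀ ≥ 0 from then on. By (S) and (i), store 0 remains driven to +1 and settled there.

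Thus, from t₁ onward, x_j is the reading of store j. If a condition is false in state x, one of its literals has x_k = −s, and hence sm_k < 1/2. Its gate is therefore blocked.

**All moves are legal.** Consider a time s ≥ t₁. Put b = x_j(s), and let s_j be the time when x_j last changed, or t₁ if it has not changed.

*Claim.* If bit j was never due during [s_j, s), then store j is driven to b at time s, and x_j does not change at the next step.

We first find a pulse of sign b. If s_j = t₁, (V) supplies one. Otherwise let s′ be the last time before s_j at which |m_j| ≥ 1/2. Then −bm_j(s′) ≥ 1/2 and bm_j(s_j) ≥ 1/2. By (P1), there is a pulse of sign b in [s′, s_j).

During [s′, s_j) we have x_j = −b, so no rule opposing (j, b) applies. By hypothesis none applies during [s_j, s) either. The opposing gates are thus blocked from the pulse until s. By (P2), bc_j ≥ 0 on [s_j, s]. Applying (P1) from time s_j proves the claim.

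Now suppose inductively that all changes up to time s have been legal. If bit j was due at some time in [s_j, s), the only legal change was a change of that bit. None has occurred, so the state is unchanged and bit j is still due.

The claim therefore applies to every bit which is not due at time s. Only the due bit can change, which completes the induction. It also follows that every store whose bit is not due is driven to its reading. With (iv), this gives the asserted responses at time t.

**Moves do occur.** Suppose x stays constant through a later script, although a rule e applies. Let that rule set x_j to b.

By (V), τ steps after the first volley every store is settled, necessarily at its reading, and each courier has the sign of its store. The stores other than j remain driven and settled, by the preceding argument. So does store j until its courier is next shown, by (S), because until then c_j only decays.

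By (G), gate e is settled at +1 within 2τ steps of the volley, and the gates opposing (j, b) are settled at −1. After T steps we have |c_j| ≤ 1. Since τ ≤ T, statement (L) shows that latch j is settled at b by the end of the pause, and remains so until courier j is shown.

At that showing, b times the courier's field is at least 10(1 − 5ε) − 1 − (1 + ε) ≥ 1. By (iii), the second volley leaves bc_j ≥ Y. By (V), store j then settles at b, contrary to the assumption that x stays constant.

Every later script thus contains a move unless the automaton has halted. There are at least eⁿ > 2^N + 2 scripts. This completes the proof of Theorem 2. ∎

**Proof of the corollary.** Fix a polynomial-space machine and an input. We first construct an automaton in which, from every initial state, an output bit eventually equals the answer forever. Let the machine halt in fewer than 2^k steps, with k polynomial, and then remain in its halting configuration.

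Consider a program which repeats the following body endlessly:

1. If a k-bit counter is zero, set the output to +1 or −1 according as the stored configuration is accepting or not, and restore the initial configuration. Otherwise advance the configuration one step.
2. Increment the counter modulo 2^k.

Using scratch bits to evaluate a circuit, this body can be written with polynomially many instructions and only forward jumps. Each instruction assigns a constant to one bit, or branches on one bit. From any instruction and any data, all passes after the first are complete. After two complete passes with counter zero, the output is correct and stays so.

Pad the number of instructions to a power of two. Give the automaton the data bits, two address registers p and p′, and a phase bit.

- In the first phase, it changes the data bit if instruction p is an assignment not yet satisfied. Failing that, it corrects the first bit in which p′ differs from the next address. Failing that, it changes phase.
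- In the second phase, it corrects the first bit in which p differs from p′. Failing that, it changes phase.

The move depends only on p, p′, the phase and one data bit. Since addresses have logarithmic length, polynomially many mutually exclusive rules suffice. The automaton executes the program from every state. Its output is therefore correct on every cycle, and it reaches a cycle within 2^N moves.

Now add Z idle gates with empty condition, and Z with the condition that the output is +1. Take Z to be 100 times the number of other types. From the start of the last script, the automaton is on a cycle and the output bit is never due. Its store is therefore settled at the answer at time t.

By (G) and (iv), the two families of idle gates have the same response if the machine accepts, and opposite responses otherwise. Each family contains more than 49.5 per cent of the pictures. ∎

## 8. SIGNIFICANCE OF THE TWO THEOREMS

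Theorem 1(a) is a rigorous form of the Class C′ theorem, and Theorem 1(b) shows that its allowance for strays cannot be improved except in the constant C. For large classes of strength r, Rosenblatt's measure of coherence, the correlation of a stimulus with its class mean, is of order √r. The tolerance of the perceptron is thus exponentially small in the reciprocal of that measure. His allowance for a preference for even divisions does not explain the example, since both dichotomies divide the class pictures equally.

One might hope to repair the general theorem with a better figure of merit. Suppose a rational-valued function of an environment and a dichotomy can be computed in polynomial time. Suppose each of its maximizers, up to exchange of the responses, has a long-run probability which does not tend to zero with δ. A maximizer can be found in polynomial time with an NP oracle, and counting its responses would decide the problem in the corollary to Theorem 2. Hence no such figure of merit exists unless PSPACE = P^NP.

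These results concern unlimited time, as Rosenblatt's theorem does, and the intervals used in the proofs are exponentially long in 1/δ. They do not cover decreasing decay rates or reinforcement of only one response in the gamma system. The sharp threshold assumes that K is fixed.

## APPENDIX: DECAY OF THE RESPONDING SOURCE-SET ONLY

Under Rosenblatt's third growth function, only the responding source-set decays. Take continuous transducers, let its decay rate be 2δ, and break ties by a fair coin. Add the negative of every picture to the environment. We show that Lemma 3 still holds. The conclusions of Theorem 1(b), Theorem 2 and its corollary then hold for the responses to the original pictures. Theorem 1(a) is not claimed for this system.

Write the picture shown as π_t S_{I_t}, with π_t = ±1. Let R_t be the response, and put ρ_t = π_tR_t. Negating a picture negates its signal. Hence ρ_t = sign h_{I_t} apart from ties, and the pairs (I_t, R_t) are independent and uniform. Define z, y and F from ρ as before.

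Let v_i^± be the coefficients of picture i in the values acquired by the two source-sets. Then Σ_i|v_i^±| ≤ 1/2. The signals are given by (2) with z′ = v⁺ − v⁻ in place of z, and with an initial contribution tending to zero in probability. Moreover

$$z_i'(t+1)=\theta z_i'(t)+\delta\rho_t1[I_t=i]-\delta R_t\big(v_i^+(t)+v_i^-(t)\big).$$

Form y′ and V from z′ and v⁺ + v⁻, as y is formed from z. Then

$$y_a'(t)-y_a(t)=-\delta\sum_{s<t}\theta^{t-1-s}R_sV_a(s).\tag{7}$$

Given the sequence R, the quantity |v_i⁺| + |v_i⁻| is bounded by a sum of independent indicators of probability 1/n, with weights at most δ and total weight at most 1. The proof of Lemma 1 applies to this sum. It exceeds 300QYσ with probability at most e^{−15λ/δ}. Thus a courier has |V_a| ≤ V* = 300Q²Y except with that probability. A crowd always has |V_a| ≤ Q.

Put ζ = 1/(8Q‖J‖), and split (7) according as |V_a(s)| ≤ V* or not. Apply the Azuma–Hoeffding inequality to the first part, and Markov's inequality, with |V_a| ≤ Q/σ, to the second. For small σ₀,

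$$P\big(|y_a'-y_a|>2\zeta\big)\le2\exp\!\Big(-\frac{\zeta^2}{2\delta V^{*2}}\Big)+\frac{Q}{\sigma\zeta}e^{-15\lambda/\delta}\le e^{-8\lambda/\delta}.$$

Define hot pictures using z′. Add three requirements to regularity:

- |y′_a − y_a| ≤ 2ζ for all types;
- |v_i⁺| + |v_i⁻| ≤ 300QYσ for all couriers;
- the initial contribution to each source-set signal is less than σ²/(8Q).

A late time is still irregular with probability at most e^{−6λ/δ}. The fields in (5) change by at most 1/4, so the conclusions about responses stand. The bound on hot pictures at time t follows from the same weighted sums.

It remains to check that consecutive showings of a courier i give the same ρ. Let H_i be the sum of its two source-set signals. At a regular time, |H_i| ≤ 300QYσ + 2σ‖J‖ + σ² < 1. Therefore, when I_t = i,

$$\rho_th_i(t+1)\ge\theta|h_i(t)|+\delta(1-|H_i|)>0 .$$

The rest of the proof of Lemma 3 is unchanged. ∎
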